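\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Trunc}{\mathsf{T}}
\newcommand{\vin}{v_{\mathrm{in}}}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiterX{\ip}[2]{\langle}{\rangle}{#1,#2}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[A short proof of the guarantees for TPM]{A short proof of the ground state guarantees\\ for the truncated power method}
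\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The truncated power method (TPM) repeatedly applies a shifted Hamiltonian to a guiding state and keeps the $k$ largest amplitudes. Chandra, Wang, and Zhang proved that, if the guiding state overlaps the ground space, then TPM estimates the ground state energy and prepares an approximate ground state. Their bound on $k$ is polynomial in the largest $\ell_1$-norm of a normalized ground state, the inverse overlap, the inverse relative error and, for preparation only, the inverse relative gap. We give a shorter proof of both theorems with the same hypotheses and constants. By following the normalization factor of the algorithm, we use the estimation guarantee to make the preparation recurrence linear. Each theorem then comes from summing a geometric series, and no nonlinear contraction argument is needed.
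\end{abstract}

\maketitle

\section{Introduction}

A guiding state is a state promised to overlap the ground space of a Hamiltonian. With a good guiding state, a quantum computer can estimate the ground state energy of a local Hamiltonian to inverse-polynomial error. Gharibian and Le Gall \cite{GL} showed that this task is BQP-hard, so an efficient classical algorithm can be expected only under further assumptions.

One such assumption is that the ground state $\psi$ is concentrated on few basis states. A natural algorithm is then the truncated power method (TPM) of Yuan and Zhang \cite{YZ}. Kirby et al.~\cite{Kirby} bounded its cost in terms of the support size of $\psi$. Chandra, Wang, and Zhang \cite{CWZ} replaced the support size by $\norm{\psi}_1^2$ and allowed degenerate ground spaces. Their two main theorems are an energy estimation guarantee that does not involve the spectral gap and a preparation guarantee that does.

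The two theorems have separate proofs in \cite{CWZ}, and the one for preparation is the harder. It bounds the tangent of the angle to the ground space by the iterates of a fractional linear map. It then finds an invariant interval on which the denominator is positive, locates a fixed point, and bounds the derivative to obtain a contraction rate.

Here we prove both theorems, at full strength, without any of these steps. Three comments explain the scope of the result.
\begin{enumerate}
\item The proof is self-contained. It covers degenerate ground spaces and guiding states of arbitrary support, and it bounds the last iterate of the unmodified algorithm.
\item The one-step estimates are not our contribution. The truncation estimates are adapted from the proofs of \cite[Lemmas 3.3 and 4.3]{CWZ}. Lemma~\ref{lem:interlacing} is read off from the usual proof that the Rayleigh quotient is monotone \cite{JNRS,LT,YZ}, which also appears as \cite[Lemma 3.4]{CWZ}. We prove each in a few lines.
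\item What we add is the choice of the normalization factor as the progress measure, and the resulting use of estimation to prove preparation. The general pattern of an initial phase followed by local convergence is familiar from other inexact power methods; see, e.g., \cite{Garber}.
\end{enumerate}

Two other recent works analyze TPM. Rajakumar et al.~\cite[Theorems 7 and 8]{Rajakumar} treat the dominant amplitudes and the remaining weight separately, which covers some ground states of exponentially large $\ell_1$-norm. They describe their gap-dependent proof as roughly following the tangent-contraction method of \cite{Kirby,CWZ}. Haj\l{}asz et al.~\cite[Theorem 1]{HMWW} give a gap-dependent guarantee for Hermitian matrices with a simple leading eigenvalue, in terms of the $\ell_2$ error of sparse approximations to the eigenvector. We do not reprove these results and have not examined their proofs in detail. Our step-by-step comparison is with \cite{CWZ}.

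\subsection{Technical overview}

Scale the shifted Hamiltonian to a matrix $B$ with spectrum in $[0,1]$, so that the ground space has eigenvalue $1$ and all other eigenvalues are at most $1-\gamma$. One iteration of TPM reads
\[
  v_{t+1}=\Trunc_k(Bv_t)/s_t,\qquad s_t=\norm{\Trunc_k(Bv_t)}_2,
\]
where $\Trunc_k$ keeps the $k$ largest entries. The progress measures in \cite{Kirby,CWZ} are scale invariant, so that $s_t$ drops out. We keep it. It lies between consecutive Rayleigh quotients $R_t=\ip{v_t}{Bv_t}$:
\[
  R_1\leq s_1\leq R_2\leq s_2\leq\cdots\leq1.
\]
Thus the single number $R_m$ bounds $s_t$ from above for $1\leq t<m$ and from below for $t\geq m$.

Let $c_t$ and $b_t$ be the norms of the ground and excited components of $v_t$. With $\rho=\norm{\psi}_1/\sqrt k$ in the nondegenerate case, they satisfy
\begin{equation}\label{eq:overview}
  c_t\leq s_t(c_{t+1}+\rho),\qquad
  s_tb_{t+1}\leq(1-\gamma)b_t+\sqrt2\rho.
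\end{equation}

For estimation, we run the first inequality backward from time $m$. If $R_m<1$, this gives $c_0\leq R_m^{m-1}+\rho/(1-R_m)$. The initial overlap $c_0$ is fixed, so $R_m$ must be close to $1$ when $m$ and $k$ are large.

For preparation, we use estimation only at the coarse accuracy $\gamma/2$ and then run the second inequality forward. From then on $s_t\geq1-\gamma/2$, so dividing by $s_t$ cannot undo the factor $1-\gamma$. Hence $b_t$ falls geometrically to $O(\rho/\gamma)$. We never divide by the overlap, so we need no invariant that keeps it away from zero. Table~\ref{tab:comparison} compares the two proofs.

\begin{table}[htbp]
\centering
\small
\begin{tabular}{lcc}
\toprule
 & Proof in \cite{CWZ} & This work\\
\midrule
Estimation uses & truncation, monotonicity, & truncation, interlacing\\
 & amplification of the cosine & \\
\addlinespace[6pt]
Preparation recurrence &
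$x_{t+1}\leq\dfrac{(1-\gamma)x_t+\sqrt2\rho}{1-\rho^2-\rho(1-\gamma)x_t}$ &
$b_{t+1}\leq\dfrac{(1-\gamma)b_t+\sqrt2\rho}{1-\gamma/2}$\\
\addlinespace[6pt]
Justified by & an invariant interval & the estimation bound\\
\addlinespace[6pt]
Solved by & fixed point and derivative bounds & a geometric series\\
\bottomrule
\end{tabular}
\vspace{6pt}
\caption{The two proofs. Here $x_t=b_t/c_t$, and our preparation recurrence holds after the initial phase.}
\label{tab:comparison}
\end{table}

\section{Algorithm and main results}

\subsection{Notation and setup}

We work in the setting of \cite{CWZ}. Coordinates are taken in the computational basis of $\C^N$, $N=2^n$, the inner product is $\ip xy=x^\dagger y$, and $\log$ is the natural logarithm. The Hamiltonian $H=\sum_{j=1}^Mh_jP_j$ is a real combination of Pauli strings. Its smallest eigenvalue is $E_0$, with eigenspace $\Omega$. We write $P$ for the orthogonal projection onto $\Omega$ and put $Q\coloneqq I-P$. Set
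\begin{equation}
  \alpha\coloneqq\sum_{j=1}^M\abs{h_j},\qquad
  A\coloneqq\alpha I-H,\qquad
  \lambda\coloneqq\alpha-E_0.
\end{equation}
As $\norm H\leq\alpha$, the matrix $A$ is positive semidefinite. Its largest eigenvalue is $\lambda\leq2\alpha$, with eigenspace $\Omega$. For a unit guiding vector $\vin$, the sparsity and overlap parameters are
\begin{equation}
  \chi\coloneqq\max_{u\in\Omega\colon\norm u_2=1}\norm u_1^2\geq1,
  \qquad
  \delta\coloneqq\norm{P\vin}_2^2.
\end{equation}
If $H$ is not a multiple of the identity, let $E_+$ be its next distinct eigenvalue after $E_0$. The relative gap, which is needed only for preparation, is
\begin{equation}
  \gamma\coloneqq(E_+-E_0)/\lambda\in(0,1].
\end{equation}

\subsection{Algorithm}

The operator $\Trunc_k$ keeps $k$ entries of largest modulus and replaces the others by zero. Ties may be broken by any fixed ordering of the coordinates, and $\Trunc_k$ is the identity if $k\geq N$.

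\begin{algorithm}[htbp]
\caption{Truncated power method \cite{YZ}, in the form analyzed in \cite{CWZ}}\label{alg:tpm}
\begin{algorithmic}[1]
\Require $A\succeq0$, a unit vector $v_0=\vin$, and positive integers $k,L$.
\For{$t=0,\ldots,L-1$}
  \State $z_t\gets\Trunc_k(Av_t)$
  \If{$z_t=0$} \Return $(\mu,v_L)\coloneqq(0,v_t)$
  \EndIf
  \State $v_{t+1}\gets z_t/\norm{z_t}_2$
\EndFor
\State \Return $(\mu,v_L)$, where $\mu\coloneqq\ip{v_L}{Av_L}$
\end{algorithmic}
\end{algorithm}

\subsection{Main results}

The following are the two main theorems of \cite{CWZ}. We prove them in Sections~\ref{sec:estimation} and~\ref{sec:preparation}.

\begin{theorem}[{Ground state energy estimation \cite[Theorem 2.1]{CWZ}}]\label{thm:estimation}
Let $\delta>0$ and $\varepsilon>0$. If Algorithm~\ref{alg:tpm} is run with
\begin{equation}\label{eq:est-parameters}
  k\geq\frac{64\chi\alpha^2}{\delta\varepsilon^2},\qquad
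  L\geq1+\frac{4\alpha}{\varepsilon}\log\frac2{\sqrt\delta},
\end{equation}
then $\lambda-\varepsilon\leq\mu\leq\lambda$. That is, $\alpha-\mu$ lies in $[E_0,E_0+\varepsilon]$.
\end{theorem}

\begin{theorem}[{Ground state preparation \cite[Theorem 2.2]{CWZ}}]\label{thm:preparation}
Let $H$ have relative gap $\gamma$, and let $\delta>0$ and $0<\eta<1$. If Algorithm~\ref{alg:tpm} is run with
\begin{equation}\label{eq:prep-parameters}
  k\geq\frac{\chi}{\gamma^2}\max\Bigl\{\frac{16}\delta,\frac{25}\eta\Bigr\},\qquad
  L\geq\frac4\gamma\log\frac{25}{\delta\eta},
\end{equation}
then $\norm{Pv_L}_2^2\geq1-\eta$ and $\lambda(1-\eta)\leq\mu\leq\lambda$.
\end{theorem}

\subsection{Sparse arithmetic cost}

A Pauli string sends each basis vector to a multiple of a basis vector. Counting this as a unit-cost operation, an iteration on a vector with $p$ nonzero entries costs $\widetilde O(Mp)$. If $\vin$ has $S$ nonzero entries, the total is $\widetilde O(MS+MkL)$. Our values of $k$ and $L$ are those of \cite{CWZ}, so the TPM runtimes stated there follow unchanged.

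\section{Ground state energy estimation}\label{sec:estimation}

If $\lambda=0$, then $A=0$ and $\mu=0$, and Theorem~\ref{thm:estimation} holds. For the rest of the paper we assume $\lambda>0$ and $\delta>0$, and set
\begin{equation}
  B\coloneqq A/\lambda,\qquad \rho\coloneqq\sqrt{\chi/k}>0.
\end{equation}
Then $0\preceq B\preceq I$ and $PB=P$. Running the algorithm with $B$ in place of $A$ does not change the vectors $v_t$, so from now on we write $z_t=\Trunc_k(Bv_t)$. We regard the iteration as continuing indefinitely.

\begin{definition}[Progress measures]
The normalization factor, Rayleigh quotient, and overlap at time $t$ are
\begin{equation}
  s_t\coloneqq\norm{z_t}_2,\qquad
  R_t\coloneqq\ip{v_t}{Bv_t},\qquad
  c_t\coloneqq\norm{Pv_t}_2.
\end{equation}
All three lie in $[0,1]$, and $c_0=\sqrt\delta$.
\end{definition}

\subsection{Auxiliary estimates}

Our first estimate says that the discarded entries have a small ground space component.

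\begin{lemma}[Truncation]\label{lem:truncation}
For any $y\in\C^N$, the vector $z=\Trunc_k(y)$ satisfies
\begin{equation}\label{eq:truncation}
  \norm{P(y-z)}_2\leq\rho\,\frac{\norm z_1}{\sqrt k}\leq\rho\norm z_2.
\end{equation}
\end{lemma}

\begin{proof}
A discarded entry is no larger in modulus than any of the $k$ retained ones, so $\norm{y-z}_\infty\leq\norm z_1/k$. Hence every unit vector $u\in\Omega$ satisfies $\abs{\ip u{y-z}}\leq\sqrt\chi\,\norm z_1/k$. Maximizing over $u$ gives the first inequality. The second is Cauchy--Schwarz.
\end{proof}

The second estimate places each normalization factor between two Rayleigh quotients.

\begin{lemma}[Interlacing]\label{lem:interlacing}
We have $s_t>0$ for all $t\geq0$, so the algorithm never exits early. Moreover,
\begin{equation}\label{eq:interlacing}
  R_t\leq s_t\leq R_{t+1}\qquad\text{for all }t\geq1.
\end{equation}
\end{lemma}

\begin{proof}
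Note that $s_t>0$ exactly when $Bv_t\neq0$. This holds at $t=0$ because $PBv_0=Pv_0\neq0$. If $s_t>0$, then $\ip{z_t}{Bv_t}=\norm{z_t}_2^2$ gives
\begin{equation}\label{eq:mixed}
  s_t=\ip{v_{t+1}}{Bv_t}=\ip{Bv_{t+1}}{v_t},
\end{equation}
so $Bv_{t+1}\neq0$. The first claim follows by induction.

For $t\geq1$, the support of $v_t$ has size at most $k$. The restriction of $Bv_t$ to this support therefore has norm at most $s_t$, and Cauchy--Schwarz gives $R_t\leq s_t$. Using $B\succeq0$ and \eqref{eq:mixed}, we then get
\[
  0\leq\ip{v_{t+1}-v_t}{B(v_{t+1}-v_t)}=R_{t+1}+R_t-2s_t\leq R_{t+1}-s_t.\qedhere
\]
\end{proof}

\subsection{Correctness of TPM for energy estimation}

We prove the guarantee for relative error, the form in which it will be reused.

\begin{proposition}\label{prop:relative}
Let $\zeta>0$ and suppose $\rho\leq\zeta\sqrt\delta/2$. Then $R_m\geq1-\zeta$ for every integer $m\geq1+\zeta^{-1}\log(2/\sqrt\delta)$.
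\end{proposition}

\begin{proof}
Since $PB=P$ and $z_t=s_tv_{t+1}$, Lemma~\ref{lem:truncation} gives
\begin{equation}\label{eq:backward}
  c_t=\norm{PBv_t}_2\leq\norm{Pz_t}_2+\rho\norm{z_t}_2=s_t(c_{t+1}+\rho).
\end{equation}
Put $r\coloneqq R_m$. We have $s_0\leq1$, and $s_t\leq r$ for $1\leq t<m$ by Lemma~\ref{lem:interlacing}. Chaining \eqref{eq:backward} for $t=0,\ldots,m-1$ and using $c_m\leq1$ yields
\begin{equation}
  \sqrt\delta\leq r^{m-1}+\rho\,(1+r+\cdots+r^{m-1}).
\end{equation}
If $r<1-\zeta$, the right side is less than $e^{-\zeta(m-1)}+\rho/\zeta\leq\sqrt\delta$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:estimation}]
Take $\zeta=\varepsilon/(2\alpha)$. Then \eqref{eq:est-parameters} says that $\rho\leq\zeta\sqrt\delta/4$ and $L\geq1+2\zeta^{-1}\log(2/\sqrt\delta)$. By Proposition~\ref{prop:relative} and $\lambda\leq2\alpha$,
\[
  \lambda\geq\mu=\lambda R_L\geq\lambda(1-\zeta)\geq\lambda-\varepsilon.\qedhere
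\]
\end{proof}

\begin{remark}[One reference state]
This section used only that $P$ is an orthogonal projection with $PB=P$. Let $\psi\in\Omega$ be a unit vector not orthogonal to $\vin$. Taking $P=\psi\psi^\dagger$ gives Theorem~\ref{thm:estimation} with $\chi=\norm\psi_1^2$ and $\delta=\abs{\ip\psi\vin}^2$, which recovers \cite[Remark 3.5]{CWZ}.
\end{remark}

\section{Ground state preparation}\label{sec:preparation}

We now follow the excited component of the iterate.

\begin{definition}[Progress measure]
Let $b_t\coloneqq\norm{Qv_t}_2$, so that $b_t^2+c_t^2=1$.
\end{definition}

\subsection{Auxiliary estimate}

The following recurrence requires no condition on $\rho$ or on the current overlap.

\begin{lemma}[Excited component]\label{lem:excited}
For all $t\geq0$,
\begin{equation}\label{eq:forward}
  s_tb_{t+1}\leq(1-\gamma)b_t+\sqrt2\rho.
\end{equation}
\end{lemma}

\begin{proof}
Write $y=Bv_t$, $z=\Trunc_k(y)$, and $\beta=\norm{Qy}_2$. The eigenvalues of $B$ on $\Omega^\perp$ lie in $[0,1-\gamma]$, so $\beta\leq(1-\gamma)b_t$. Also $\norm z_2\leq\norm y_2\leq1$. Summing the moduli of the entries of $y=Py+Qy$ over the at most $k$ retained coordinates gives
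\[
  \norm z_1\leq\norm{Py}_1+\sqrt k\,\beta\leq\sqrt\chi+\sqrt k\,\beta=\sqrt k\,(\rho+\beta).
\]
By Pythagoras, the bound $\norm{Py}_2+\norm{Pz}_2\leq2$, and Lemma~\ref{lem:truncation}, in that order,
\[
  \norm{Qz}_2^2-\beta^2
  \leq\norm{Py}_2^2-\norm{Pz}_2^2
  \leq2\norm{P(y-z)}_2
  \leq2\rho(\rho+\beta).
\]
Hence $s_tb_{t+1}=\norm{Qz}_2\leq\beta+\sqrt2\rho$.
\end{proof}

\subsection{Correctness of TPM for preparation}

\begin{proof}[Proof of Theorem~\ref{thm:preparation}]
Take $\zeta=\gamma/2$ and $m=1+\lceil\gamma^{-1}\log(4/\delta)\rceil$. Since $\gamma\leq1$ and $3\log25>2+\log4$, we have $m\leq3\gamma^{-1}\log(25/\delta)$. Thus \eqref{eq:prep-parameters} implies
\begin{equation}\label{eq:prep-bounds}
  \rho\leq\frac{\zeta\sqrt\delta}2,\qquad
  \frac\rho\zeta\leq\frac{2\sqrt\eta}5,\qquad
  L-m\geq\frac1\gamma\log\frac{25}\eta.
\end{equation}
For $t\geq m$, Lemma~\ref{lem:interlacing} and Proposition~\ref{prop:relative} give $s_t\geq R_t\geq1-\zeta$. For these $t$, Lemma~\ref{lem:excited} therefore gives
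\[
  b_{t+1}\leq qb_t+\frac{\sqrt2\rho}{1-\zeta},\qquad
  q\coloneqq\frac{1-2\zeta}{1-\zeta}\in[0,1-\zeta].
\]
We sum the geometric series, using $b_m\leq1$ and $(1-\zeta)(1-q)=\zeta$, and then apply \eqref{eq:prep-bounds}:
\[
  b_L\leq e^{-\zeta(L-m)}+\frac{\sqrt2\rho}\zeta
  \leq\frac{1+2\sqrt2}5\sqrt\eta<\sqrt\eta.
\]
So $\norm{Pv_L}_2^2\geq1-\eta$. The bounds on $\mu$ follow from $\lambda P\preceq A\preceq\lambda I$.
\end{proof}

\section{Discussion}

The proof gives somewhat better constants than those stated. Taking $\zeta=\varepsilon/\lambda$ in Proposition~\ref{prop:relative} shows that estimation succeeds with
\[
  k\geq\frac{4\chi\lambda^2}{\delta\varepsilon^2},\qquad
  L\geq1+\frac\lambda\varepsilon\log\frac2{\sqrt\delta}.
\]
This threshold for $k$ is at most a quarter of the one in \eqref{eq:est-parameters}. For preparation, only \eqref{eq:prep-bounds} was used, so $L\geq2+\gamma^{-1}\log(100/(\delta\eta))$ suffices with the same $k$.

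It is observed in \cite[Section 4.2]{CWZ} that one can also prepare the ground state by estimating the energy to error $\eta(E_+-E_0)$, but at a higher cost. Even in the relative form of Proposition~\ref{prop:relative}, that route asks for $k$ of order $\chi/(\delta\gamma^2\eta^2)$. We avoid this loss by estimating the energy only to half the gap, whatever the value of $\eta$, and leaving the remaining accuracy to \eqref{eq:forward}.

Finally, our proof of interlacing relies on $A\succeq0$, which the shift by $\alpha$ guarantees. The argument therefore does not apply as written to the indefinite matrices allowed in \cite{HMWW}. We leave open whether the normalization factor is equally useful for those matrices, or for iterations accelerated by Chebyshev polynomials.

\begin{thebibliography}{9}

\bibitem{GL}
S.~Gharibian and F.~Le Gall.
Dequantizing the quantum singular value transformation: hardness and applications to quantum chemistry and the quantum PCP conjecture.
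\emph{SIAM Journal on Computing}, 52(4), 2023.

\bibitem{YZ}
X.-T.~Yuan and T.~Zhang.
Truncated power method for sparse eigenvalue problems.
\emph{Journal of Machine Learning Research}, 14:899--925, 2013.

\bibitem{Kirby}
W.~Kirby, B.~Pokharel, J.~Robledo Moreno, K.~C.~Smith, S.~Bravyi, et al.
Observation of improved accuracy over classical sparse ground-state solvers using a quantum computer.
arXiv:2603.03496, 2026.

\bibitem{CWZ}
S.~L.~Chandra, D.~Wang, and C.~Zhang.
Ground state energy estimation and preparation by the truncated power method.
arXiv:2610.05627, 2026.

\bibitem{JNRS}
M.~Journ\'ee, Y.~Nesterov, P.~Richt\'arik, and R.~Sepulchre.
Generalized power method for sparse principal component analysis.
\emph{Journal of Machine Learning Research}, 11:517--553, 2010.

\bibitem{LT}
R.~Luss and M.~Teboulle.
Conditional gradient algorithms for rank-one matrix approximations with a sparsity constraint.
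\emph{SIAM Review}, 55(1):65--98, 2013.

\bibitem{Garber}
D.~Garber, E.~Hazan, C.~Jin, S.~M.~Kakade, C.~Musco, P.~Netrapalli, and A.~Sidford.
Faster eigenvector computation via shift-and-invert preconditioning.
arXiv:1605.08754, 2016.

\bibitem{Rajakumar}
J.~Rajakumar, S.~Lee, R.~Molteni, L.~Zhou, J.~Robledo-Moreno, K.~Sharma, W.~Kirby, and A.~Deshpande.
Computational complexity of sample-based quantum diagonalization.
arXiv:2612.31330, 2026.

\bibitem{HMWW}
N.~Haj\l{}asz, C.~Musco, J.~Weare, and R.~J.~Webber.
Dimension-independent eigenvalue approximation for sparse matrices.
arXiv:2610.14620, 2026.

\end{thebibliography}

\end{document}
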